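# Accumulated Modulation in EqWD: A Proof from Consecutive Denominator Ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

Equilibrium-Driven Weight Decay (EqWD) divides a residual by a moving scale with a positive floor. Its main theorem bounds the accumulated square of this signal, and hence the average decay coefficient, when the scale starts at zero and has memory in $[0,1)$. The original proof applies a tangent inequality to a piecewise concave potential. We replace that analysis with one observation: a denominator at its floor cannot decrease. The full theorem then follows from a two-factor product inequality, $\log x\le x-1$, and Cauchy–Schwarz. Using the arithmetic–geometric mean inequality in the same calculation gives a refinement that is attained at every horizon and terminal scale when the additive stabilizer is zero.

## 1 Introduction

Adaptive weight decay changes the strength of shrinkage from step to step, so its total effect depends on how those changes accumulate. EqWD raises a base coefficient in proportion to a standardized residual $q_t$ (Anonymous, 2027). A single $q_t^2$ can be large. Theorem 1 of that paper shows that the sum of the first $T$ values is nevertheless at most $T$ plus a term logarithmic in the final scale.

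The floor on the scale is the only obstacle to a direct calculation, since the scale can cross it repeatedly in either direction. The original proof handles these crossings with a potential that is linear below the floor and logarithmic above it. It establishes that this potential is differentiable and concave, then compares each increment with a tangent line.

We instead compare consecutive denominators. Either the previous denominator equals the previous scale, or it sits at the floor and cannot fall. This fixes the sign of one product, and expanding that product leaves only a sum of ratios to estimate.

Our contributions are:

1. **A simpler proof.** We prove the accumulated-modulation theorem with its original constants and parameter ranges. The proof needs no auxiliary lemma and no property of the potential beyond its value at the final step (§5, Theorem 1).
2. **The exact terminal term.** The same calculation gives a refined bound, which is attained when the additive stabilizer is zero (§5, Proposition 1).

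## 2 Background

The calculation without a floor indicates what to aim for. If the exponential moving average (EMA) $v_t=bv_{t-1}+(1-b)e_t^2$ is positive for all $t\ge0$, then

$$
(1-b)\frac{e_t^2}{v_t}=1-b\,\frac{v_{t-1}}{v_t}. \tag{1}
$$

The ratios on the right have product $v_0/v_T$, which bounds their sum from below. EqWD starts from $v_0=0$ and floors the denominator, so its ratios do not cancel in this way. Our proof restores the cancellation.

## 3 Related Work

**Accumulated modulation.** Theorem 1 and the function $H_s$ in its statement are due to Anonymous (2027). Their Appendix A.3 contains the only earlier proof we know. We keep their first step, which discards the additive stabilizer, and their last step, which applies Cauchy–Schwarz. We replace the argument between these steps.

**Logarithmic sums in adaptive optimization.** Bounding a sum of relative increments by a logarithm is standard in analyses of AdaGrad and Adam (Ward et al., 2018, Lemma 3.2; Zou et al., 2018, Lemma 15). Défossez et al. (2022, Lemma 5.2) treat an EMA with an additive stabilizer. In our normalization, their coefficient of $T$ is $-\log b/(1-b)$, which exceeds one for $0<b<1$. Theorem 1 has coefficient one and a floored denominator. We borrow the logarithmic telescoping from this literature but invoke none of its lemmas.

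**Elementary inequalities.** Expanding $(1-x)(1-y)\ge0$ into $xy\ge x+y-1$ is the classical step behind the Weierstrass product inequality. Our contribution is the choice of two factors for which this step accounts for the floor.

## 4 The EqWD Recursion

Fix one parameter tensor with gradient-to-weight ratios $r_0,r_1,\ldots\ge0$. The parameters are the memories $a,b\in[0,1)$, the floor $s>0$, the stabilizer $\varepsilon\ge0$, the base coefficient $\lambda_0\ge0$, and the gain $\beta\ge0$. Starting from $\mu_0=r_0$ and $v_0=0$, EqWD computes, for $t\ge1$,

$$
\mu_t=a\mu_{t-1}+(1-a)r_t,\qquad e_t=r_t-\mu_t, \tag{2}
$$

$$
v_t=bv_{t-1}+(1-b)e_t^2,\qquad q_t=\frac{|e_t|}{\max(\sqrt{v_t},s)+\varepsilon},\qquad \lambda_t=\lambda_0(1+\beta q_t). \tag{3}
$$

The original setting has $\varepsilon>0$; we also allow $\varepsilon=0$. The upper bounds below use only Equation (3), so they hold for arbitrary real residuals $e_t$.

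## 5 Theoretical Analysis

We first give the complete proof of the original theorem and then refine its terminal term.

**Theorem 1** (Accumulated modulation; Anonymous, 2027)**.** *With the initialization and parameter ranges of §4, let*

$$
H_s(v)=\begin{cases}v/s^2,&0\le v\le s^2,\\ 1+\log(v/s^2),&v>s^2.\end{cases}
$$

*Then, at every horizon $T\ge1$,*

$$
\sum_{t=1}^Tq_t^2\le\sum_{t=1}^T\min\{v_t/s^2,1\}+\frac{b}{1-b}H_s(v_T)\le T+\frac{b}{1-b}H_s(v_T), \tag{4}
$$

$$
\frac1T\sum_{t=1}^T\lambda_t\le\lambda_0\left[1+\beta\sqrt{1+\frac{bH_s(v_T)}{(1-b)T}}\right]. \tag{5}
$$

*Proof.* Write $m_t=\max(v_t,s^2)$, $p_t=v_t/m_t=\min\{v_t/s^2,1\}$, and $\rho_t=m_{t-1}/m_t$. If $p_{t-1}<1$, then $m_{t-1}=s^2\le m_t$. Hence $(1-p_{t-1})(1-\rho_t)\ge0$ at every step, and Equation (3) gives

$$
(1-b)q_t^2\le\frac{v_t-bv_{t-1}}{m_t}=p_t-b\,p_{t-1}\rho_t\le p_t-b\,p_{t-1}+b(1-\rho_t). \tag{6}
$$

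Sum over $t$, using $1-\rho_t\le\log(m_t/m_{t-1})$, $p_0=0$, and $m_0=s^2$:

$$
(1-b)\sum_{t=1}^Tq_t^2\le(1-b)\sum_{t=1}^Tp_t+b\left[p_T+\log\frac{m_T}{s^2}\right].
$$

The bracket equals $H_s(v_T)$, and $p_t\le1$, so Equation (4) follows. The Cauchy–Schwarz inequality $\frac1T\sum_tq_t\le(\frac1T\sum_tq_t^2)^{1/2}$ then yields Equation (5). □

Equation (6) contains no logarithm. Estimating its ratios together, rather than one at a time, gives the exact terminal term.

**Proposition 1** (Sharp terminal term)**.** *In the setting of §4, define $G_1(v)=\min\{v/s^2,1\}$ and*

$$
G_T(v)=G_1(v)+(T-1)\left[1-\left(\frac{s^2}{\max(v,s^2)}\right)^{1/(T-1)}\right]\qquad(T\ge2). \tag{7}
$$

*Equations (4) and (5) hold with $G_T$ in place of $H_s$. Moreover, $G_T(v)\le H_s(v)$, with strict inequality exactly when $v>s^2$. If $\varepsilon=0$ and $0<a<1$, then for every $T\ge1$ and $V\ge0$ some nonnegative ratio sequence has $v_T=V$ and attains equality in the first refined inequality of Equation (4).*

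*Proof sketch.* Since $p_0=0$, the first step does not need the term $1-\rho_1$. The remaining ratios have product at least $s^2/m_T$, so the arithmetic–geometric mean inequality bounds their sum. A constant or geometrically growing scale gives equality. Appendix A contains the full proof.

## 6 Discussion

The original proof is already short, and the simplification lies mainly in what a reader must verify. Table 1 compares the two arguments.

Table 1: Ingredients of the two proofs. Both also use the scale recursion, a telescoping sum, and Cauchy–Schwarz.

| Task | Anonymous (2027), Appendix A.3 | This proof |
|---|---|---|
| Handle the floor | Differentiate both pieces of $H_s$, match them at $s^2$, and deduce concavity | Observe that $m_{t-1}=s^2$ implies $m_t\ge m_{t-1}$ |
| Bound one step | Apply the tangent inequality for concave functions to $H_s$ | Expand one product and use $\log x\le x-1$ |
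| Use of $H_s$ | Value and derivative at every step | Value at the final step |

Inserting the logarithmic estimate into Equation (6) recovers the original one-step inequality, so nothing is lost by avoiding the potential.

The new proof also uses less about the denominator. The original argument identifies $1/m_t$ with the derivative of a fixed function at $v_t$. Ours needs only a positive sequence $m_t\ge v_t$ such that $m_{t-1}>v_{t-1}$ implies $m_t\ge m_{t-1}$. For any such sequence, the same lines with $p_t=v_t/m_t$ give

$$
\sum_{t=1}^T\frac{e_t^2}{m_t}\le\sum_{t=1}^T\frac{v_t}{m_t}+\frac{b}{1-b}\left[\frac{v_T}{m_T}+\log\frac{m_T}{m_0}\right].
$$

Examples include a positive nondecreasing floor and the running maximum $m_t=\max(s^2,v_0,\ldots,v_t)$, a floored form of the AMSGrad normalizer (Reddi et al., 2018).

These bounds concern the controller along a given input sequence. We do not claim that a particular training problem produces the extremal sequences of Proposition 1.

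## 7 Conclusion

The accumulated-modulation theorem for EqWD follows from the fact that a denominator at its floor cannot decrease. This reduces the theorem to a sum of ratios with a known product. A logarithmic estimate of that sum gives the original bound, and the arithmetic–geometric mean inequality gives a terminal term that is exact for $\varepsilon=0$.

## A Proof and Scope of the Refinement

We keep the notation $m_t,p_t,\rho_t$ from §5 and write $n=T-1$. The proof of Theorem 1 does not depend on this appendix.

### A.1 Refined bound

*Proof of Proposition 1, upper bounds.* Because $p_0=0$, the first inequality in Equation (6) gives $(1-b)q_1^2\le p_1$. This is the first refined inequality for $T=1$. For $T\ge2$, adding Equation (6) for $t=2,\ldots,T$ gives

$$
(1-b)\sum_{t=1}^Tq_t^2\le(1-b)\sum_{t=1}^Tp_t+b\left[p_T+\sum_{t=2}^T(1-\rho_t)\right]. \tag{8}
$$

The arithmetic–geometric mean inequality yields

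$$
\frac1n\sum_{t=2}^T\rho_t\ge\left(\frac{m_1}{m_T}\right)^{1/n}\ge\left(\frac{s^2}{m_T}\right)^{1/n}. \tag{9}
$$

The bracket in Equation (8) is therefore at most $G_T(v_T)$. For every $T\ge1$, the remaining bounds follow from $p_t\le1$ and Cauchy–Schwarz, as before.

For $v\le s^2$, both $G_T(v)$ and $H_s(v)$ equal $v/s^2$. For $v>s^2$, we have $G_1(v)=1<H_s(v)$. When $T\ge2$, the inequality $1-x<-\log x$ at $x=(s^2/v)^{1/n}<1$ gives $G_T(v)<H_s(v)$. □

### A.2 Extremal ratio sequences

*Proof of Proposition 1, equality.* Set $v_0=0$. If $T=1$ or $V\le s^2$, prescribe $v_t=V$ for $1\le t\le T$. Otherwise prescribe

$$
v_t=s^2(V/s^2)^{(t-1)/n}\qquad(1\le t\le T).
$$

Both sequences are nondecreasing, so

$$
e_t=\sqrt{\frac{v_t-bv_{t-1}}{1-b}}
$$

is well defined and generates them through Equation (3). To realize these residuals, take $r_0=\mu_0=0$ and $r_t=\mu_{t-1}+e_t/a$. Induction shows that $r_t,\mu_t\ge0$, and Equation (2) gives $r_t-\mu_t=a(r_t-\mu_{t-1})=e_t$.

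With $\varepsilon=0$, the first inequality in Equation (6) is an equality, which settles $T=1$. For $t\ge2$, the constant sequence has $\rho_t=1$ and the geometric sequence has $p_{t-1}=1$. Thus $(1-p_{t-1})(1-\rho_t)=0$, and Equation (8) is an equality. In both cases $m_1=s^2$ and $\rho_2=\cdots=\rho_T$, so equality also holds throughout Equation (9). □

Along these fixed ratio sequences, each $q_t$ is continuous as $\varepsilon\downarrow0$. Hence, for $0<a,b<1$, no value $G_T(V)$ can be lowered if the first refined inequality is to hold for all $\varepsilon>0$.
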